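# Tight Bounds for Gadget Reductions from Stable Fixtures to Stable Roommates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on the many-to-many Stable Fixtures problem are often obtained by reducing it to the one-to-one Stable Roommates problem. The standard reduction replaces an agent with capacity $c$ and a strict preference list of length $d$ by $c$ clones, at a cost of $cd$ acceptable pairs. We determine how small such a replacement can be. For $1\le c<d$, the smallest gadget of unit-capacity agents that behaves like this agent has $\Theta(d\log(1+\min\{c,d-c\}))$ acceptable pairs.

The lower bound allows non-bipartite gadgets. It implies that every reduction which substitutes gadgets for agents has size $\Omega(n^2\log n)$ on some instances with $n$ agents. The upper bound comes from a sorting network whose outputs are fed back to its inputs. It gives a deterministic $O(n^2\log n)$ algorithm for the generalised stable partitions of Glitzner and Manlove, who obtained $O(n^3)$. This reduction may represent one solution several times. We also give a reduction of size $n^2(\log n)^{1+o(1)}$ that is a bijection on stable matchings and on stable half-matchings.

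**Keywords:** Stable Fixtures, Generalised Stable Partition, Cloning, Sorting Network, Lower Bound

## 1 Introduction

In the Stable Roommates problem (SR) of Gale and Shapley [10], agents must be paired so that no two of them prefer each other to their assigned situation. A stable matching may fail to exist. Tan [23] explained this failure through *stable partitions*, which always exist and whose odd cycles of length at least 3 are the only obstruction.

In the Stable Fixtures problem (SF) of Irving and Scott [15], each agent may have several partners, up to a capacity. Glitzner and Manlove [13] extended Tan's theory to SF by introducing *generalised stable partitions* (GSPs). They used GSPs to make an instance solvable by small changes to its capacities, and Glitzner [12] proved these changes optimal. For $n$ agents, they compute a GSP in $O(n^3)$ time using an algorithm of Fleiner [9]. They note that a randomised algorithm of Dean and Munshi [6] takes $O(n^2\log n)$ time with high probability, and they suggest that $O(n^2)$ may be possible.

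Part of this theory rests on a reduction from SF to SR [4, 8]. The reduction underlies the invariance of odd cycles in [13], and it is also proposed there for enumerating GSPs. Its main step is *cloning*, which replaces an agent of capacity $c$ by $c$ identical agents of capacity 1. Cloning can turn $\Theta(n^2)$ acceptable pairs into $\Theta(n^3)$, so even a linear-time SR algorithm then takes cubic time.

We ask how far this can be improved when the clones may be replaced by an arbitrary gadget. The answer is that a logarithmic overhead is both necessary and sufficient.

### 1.1 Contributions

Preferences are strict, lists may be incomplete, and the *size* of an instance is its number of acceptable pairs.

- We prove that every gadget for an agent with list length $d$ and capacity $c$ has size at least $\frac d4\log_2(1+\min\{c,d-c\})$ (Theorem 3.4). For $c=d/2$, size $\Omega(d\log d)$ is needed even if the gadget may ignore the preferences and miss the capacity by $d/4$ (Corollary 3.5).
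- We construct gadgets that meet the lower bound up to a constant factor for all $1\le c<d$. They give a reduction that maps the stable matchings and stable half-matchings of the SR instance onto those of the SF instance, and preserves odd cycles (Theorem 4.9).
- We deduce that a GSP can be computed deterministically in $O(n^2\log n)$ time (Corollary 4.10). No algorithm that writes out a gadget reduction has a better worst-case order of growth (Corollary 3.6). This does not exclude faster algorithms of other kinds.
- We give a bijective reduction whose size is within a factor $2^{O(\sqrt{\log\log n})}$ of the lower bound (Theorem 5.4).

### 1.2 Structure of the Paper

Section 2 gives definitions and related work. Section 3 proves the lower bounds. Section 4 presents the optimal reduction, and Section 5 the bijective one. Section 6 lists open questions.

## 2 Background

Logarithms are to base 2, and $x^+=\max\{x,0\}$.

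### 2.1 Stable Fixtures and Stable Half-Matchings

**Definition 2.1 (SF Instance).** An SF instance $I$ consists of a set of agents and a set of unordered *acceptable pairs*, whose number is denoted by $|I|$. Each agent $a$ strictly ranks its $d_a$ acceptable partners and has a positive integer capacity $c_a$. If all capacities are 1, then $I$ is an SR instance.

In an SF instance that is to be reduced, we assume that $c_a\le d_a$, since further capacity cannot be used. We write
$$\mu_a=\min\{c_a,\;d_a-c_a\}.$$

A vector $w\in\{0,\frac12,1\}^d$ is *feasible* for capacity $c$ if its entries sum to at most $c$. Position $j$ is *covered* if $w_j=1$ or $w_1+\dots+w_j=c$.

**Definition 2.2 (Stable Half-Matching).** Give each acceptable pair a weight in $\{0,\frac12,1\}$, and list the weights at each agent in order of preference. The weights form a *stable half-matching* if every agent's vector is feasible and every pair is covered in the vector of at least one of its two agents. A *stable matching* is an integral stable half-matching.

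GSPs correspond to stable half-matchings [13, Theorem 4.1]. Pairs of weight 1 are the transpositions of the GSP, pairs of weight $\frac12$ form its longer cycles, and unused capacity gives its fixed points. We therefore work with half-matchings throughout.

**Theorem 2.3 ([8, 9]).** *Every SF instance has a stable half-matching. In each of them, the pairs of weight $\frac12$ form vertex-disjoint cycles. The odd cycles among these, and the total weight at each agent, are the same in all stable half-matchings.*

For SR, Tan's algorithm finds a stable half-matching in time linear in the input [23; 19, Section 4.3]. In a bipartite SR instance, we call the two sides men and women.

**Theorem 2.4 ([10, 11]).** *Every bipartite SR instance has a man-optimal stable matching. If men are added, then in this matching no original man is better off and no woman is worse off. If women are added, no man is worse off.*

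We will also use a local form of stability. In an SR instance, the *residual* $\rho_a(e)$ is 1 minus the total weight of the pairs that $a$ strictly prefers to $e$.

**Observation 2.5.** *A function $w$ with values in $\{0,\frac12,1\}$ is a stable half-matching of an SR instance if and only if every acceptable pair $e=\{a,b\}$ satisfies*
$$w(e)=\min\{\rho_a(e),\rho_b(e)\}.$$

Indeed, feasibility says that each $w(e)$ is at most both residuals. Given this, $e$ is covered at $a$ exactly when $w(e)=\rho_a(e)$.

### 2.2 Cloning and Other Reductions

Let $H$ be an SR instance with a set $P=\{p_1,\dots,p_d\}$ of agents called *ports*, no two of which are acceptable to each other. For $X\subseteq P$, let $H[X]$ be obtained by deleting $P\setminus X$. A port in $X$ is *accepted* in $H[X]$ if its total weight in a stable half-matching is 1, and *rejected* if that weight is 0. By Theorem 2.3, the choice of half-matching does not matter.

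**Definition 2.6 (Gadget).** $H$ is a *$(d,c)$-gadget* if, for every $X\subseteq P$, the $\min\{c,|X|\}$ members of $X$ with the smallest indices are accepted in $H[X]$ and the others are rejected. We write $G(d,c)$ for the minimum size of a $(d,c)$-gadget.

To *substitute* $H$ for an agent $a$ with list length $d$ and capacity $c$, we delete $a$ and add the non-port agents of $H$. The $j$th choice of $a$ takes the role of $p_j$, replacing the entry $a$ in its own list by the list of $p_j$. A *gadget reduction* of $I$ is an SR instance obtained by substituting gadgets for agents of $I$, one after another, including all agents of capacity above 1.

Definition 2.6 asks only for what a substitution rule depending on $d$ and $c$ must provide. To see this, give every neighbour of $a$ capacity 1. Let those in $X$ have no other acceptable partner, and give each of the others a mutual first choice elsewhere. Then $a$ must receive exactly its best $\min\{c,|X|\}$ neighbours in $X$.

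**Example 2.7.** Cloning (see [11]) uses $c$ agents who each rank $p_1,\dots,p_d$ in this order, while all ports rank the clones in a common order. Hence $G(d,c)\le cd$.

In the many-to-many setting, cloning alone could match the same two agents twice. Cechlárová and Fleiner [4] avoid this by first replacing each acceptable pair with a subgraph of constant size, and Fleiner [8] applies edge and vertex splitting to half-matchings. The resulting size is $\Theta(\sum_a c_ad_a)$. We know of no earlier gadget reduction with subcubic worst-case size, and of no superquadratic lower bound. Karzanov [16] recently studied splitting for bipartite instances with integer choice functions. His smaller representation uses stable allocations and so retains quotas.

### 2.3 Comparator Networks

A Boolean *comparator* maps $(x,y)$ to $(x\vee y,x\wedge y)$. A *sorting network* is an acyclic arrangement of comparators that puts every 0/1 vector into non-increasing order.

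**Theorem 2.8 ([1, 14]).** *There are sorting networks on $k$ wires with $O(k\log k)$ comparators, and they can be constructed deterministically in $O(k\log k)$ time.*

Let $S(k)=O(k\log k)$ bound the number of comparators in these networks on at most $k$ wires.

The view of stable matchings as fixed points of networks, and the simulation of comparators by agents with short lists, are due to Subramanian [22] and Mayr and Subramanian [20]; see also [5, 7]. Our lower bound adapts Alekseev's argument for selection networks [2; 17, Section 5.3.4] to networks with cycles and constants. The passage to bipartite instances uses the standard doubling construction (see [6]). Section 5 distributes sorted values among columns, as in Leighton's columnsort [18]. Its recurrence resembles that of Plaxton's hypercubic sorting network [21].

## 3 Lower Bounds

The idea is to measure how many ports must be present to bring about a given event in the gadget. A rejection needs more than $c$ ports, and each acceptable pair can only double such a requirement.

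### 3.1 Bipartite Gadgets

For a non-constant monotone function $f:2^P\to\{0,1\}$, define
$$\ell(f)=\min\{|X|:f(X)=1\},\qquad \ell^*(f)=\min\{|P\setminus X|:f(X)=0\}.$$
Put $\varphi(f)=\log\ell(f)$ and $\varphi^*(f)=\log\ell^*(f)$. For constant $f$, put $\varphi(f)=\varphi^*(f)=0$. All these values are non-negative.

Let $H$ be bipartite, with all ports among the men, and let $M_X$ be the man-optimal stable matching of $H[X]$. For a man $u$, let $f_u(X)=1$ exactly when $u$ belongs to $H[X]$ and is unmatched in $M_X$. For a woman $v$, let $f_v(X)=1$ exactly when $v$ is matched in $M_X$.

**Lemma 3.1.** *The functions $f_a$ are monotone, and*
$$|H|\ge\sum_a\varphi(f_a),\qquad |H|\ge\sum_a\varphi^*(f_a).$$

*Proof.* For $0\le t\le d_a$, define a Boolean function $f_{a,t}$ as follows, where list positions refer to $H$.

- For a man $u$, it is 1 when $u$ belongs to $H[X]$ and $M_X$ does not match him to one of his first $t$ choices.
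- For a woman $v$, it is 1 when $M_X$ matches her to one of her first $t$ choices.

These functions are monotone by Theorem 2.4, and $f_{a,d_a}=f_a$. Each $f_{a,0}$ is constant or indicates the presence of a single port. Hence $\varphi(f_{a,0})=\varphi^*(f_{a,0})=0$.

Consider an acceptable pair $\{u,v\}$, where $v$ is the $s$th choice of the man $u$, and $u$ is the $t$th choice of $v$. Write $\alpha=f_{u,s-1}$ and $\beta=f_{v,t-1}$. If the pair is in $M_X$, then $\alpha(X)=1$ and $\beta(X)=0$. The converse also holds, because the pair would otherwise block $M_X$. Therefore
$$f_{u,s}=\alpha\wedge\beta,\qquad f_{v,t}=\alpha\vee\beta.$$

We claim that
$$\varphi(\alpha\wedge\beta)+\varphi(\alpha\vee\beta)-\varphi(\alpha)-\varphi(\beta)\le1.\tag{1}$$
If $\alpha$ or $\beta$ is constant, the two new functions are $\alpha$ and $\beta$ in some order. Otherwise all four functions are 0 at $\emptyset$ and 1 at $P$, and
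$$\ell(\alpha\vee\beta)=\min\{\ell(\alpha),\ell(\beta)\},\qquad \ell(\alpha\wedge\beta)\le\ell(\alpha)+\ell(\beta)\le2\max\{\ell(\alpha),\ell(\beta)\}.$$
This proves (1).

Now sum (1) over all acceptable pairs. The terms telescope along each preference list, leaving $\sum_a\varphi(f_a)\le|H|$. The proof for $\varphi^*$ is the same, with $\wedge$ and $\vee$ exchanged in the last display. ∎

The summation does not need any ordering of the pairs, so the functions may depend on one another cyclically.

### 3.2 Arbitrary Gadgets

In a non-bipartite instance, adding ports need not have a monotone effect. We restore monotonicity by doubling the instance and deleting ports on one side only.

**Lemma 3.2.** *For every SR instance $H$ with ports $P$, there is a bipartite instance $H^+$ of size $2|H|$, whose ports are men identified with $P$, with the following property. Every port rejected in $H^+[X]$ is rejected in $H[X]$, and the converse holds for $X=P$.*

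*Proof.* For an SR instance $K$, let $D(K)$ have a man $a'$ and a woman $a''$ for each agent $a$. Each copy ranks the copies on the other side as $a$ ranks the originals. Giving both copies of each pair its original weight turns a stable half-matching of $K$ into one of $D(K)$. By Theorem 2.3, $a$ has total weight 0 in $K$ exactly when $a'$ is unmatched in the man-optimal stable matching of $D(K)$.

Let $H^+=D(H)$, with ports $p'$ for $p\in P$. Then $H^+[X]$ is obtained from $D(H[X])$ by adding the women $p''$ with $p\notin X$. By Theorem 2.4, no matched man becomes unmatched. For $X=P$, nobody is added. ∎

**Theorem 3.3.** *Let $H$ be an SR instance with ports $P$, and let $k\ge0$ be an integer. Suppose that no port is rejected in $H[X]$ when $|X|\le k$, and that at least $r$ ports are rejected in $H[P]$. Then $|H|\ge\frac r2\log(k+1)$.*

*Proof.* Pass to $H^+$. Each of the $r$ ports $p$ has $f_p(P)=1$, and $f_p(X)=0$ whenever $|X|\le k$. Thus $\varphi(f_p)\ge\log(k+1)$, and Lemma 3.1 gives the result. ∎

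**Theorem 3.4.** *For $1\le c\le d$,*
$$G(d,c)\ \ge\ \tfrac12\max\{(d-c)\log(c+1),\ c\log(d-c+1)\}\ \ge\ \tfrac d4\log(1+\min\{c,d-c\}).$$

*Proof.* Let $H$ be a $(d,c)$-gadget. Theorem 3.3, with $k=c$ and $r=d-c$, gives the first term of the maximum.

For the second term, work in $H^+$ and let $N$ be its number of non-port men. Put
$$R(X)=\sum_{p\in P}f_p(X),\qquad F(X)=\sum_{a\notin P}f_a(X).$$
The sum $R(X)+F(X)$ counts unmatched men and matched women, so it equals $N+|X|$. We have $R(\emptyset)=0$. Lemma 3.2 gives $R(P)=d-c$, and $R(X)\le|X|-c$ whenever $|X|\ge c$. Consequently,
$$F(\emptyset)=N,\qquad F(P)=N+c,\qquad F(X)\ge N+c\ \text{ whenever }|X|\ge c.$$

By monotonicity, exactly $c$ of the functions in the sum $F$ are non-constant, and all of these equal 1 whenever $|X|\ge c$. Each therefore has $\ell^*\ge d-c+1$. Lemma 3.1 gives $2|H|\ge c\log(d-c+1)$.

The last inequality of the theorem follows from the first term if $c\le d/2$, and from the second term otherwise. ∎

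### 3.3 Near-Feasible Gadgets and Whole Instances

Changing capacities by one suffices to make any SF instance solvable [13, Section 5.2]. In contrast, even much larger changes do not remove the logarithmic factor.

**Corollary 3.5.** *Let $\Delta$ be an integer with $0\le\Delta<\min\{c,d-c\}$, and let $H$ have $d$ ports. Suppose that, for each $X$, the number of ports rejected in $H[X]$ is $(|X|-c_X)^+$ for some $c_X$ with $|c_X-c|\le\Delta$. Then*
$$|H|\ge\tfrac12(d-c-\Delta)\log(c-\Delta+1).$$

*Proof.* Apply Theorem 3.3 with $k=c-\Delta$ and $r=d-c-\Delta$. ∎

Theorem 3.3 also applies to gadgets that share parts. A single instance with $sd$ ports that behaves like $s$ separate $(d,c)$-gadgets has size at least $\frac s2(d-c)\log(c+1)$.

**Corollary 3.6.** *Every gadget reduction $J$ of an SF instance $I$ satisfies*
$$|J|\ge\max\Big\{|I|,\ \tfrac18\sum_a d_a\log(1+\mu_a)\Big\}.$$
*In particular, $|J|=\Omega(n^2\log n)$ whenever $I$ has $n$ agents, complete lists and uniform capacity $\lceil(n-1)/2\rceil$.*

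*Proof.* A port is accepted when it is the only one present, so its list is non-empty. A substitution therefore neither decreases the size nor shortens the list of a remaining agent.

Put $x_a=\frac14\log(1+\mu_a)$. When $a$ is replaced, its list has some length $d'\ge d_a$. By Theorem 3.4, its gadget has size at least $\max\{d',d'x_a\}$, so the instance grows by at least $d_a(x_a-1)^+$. This quantity is 0 for agents of capacity 1, who need not be replaced. Since $|I|=\frac12\sum_a d_a$,
$$|J|\ge\sum_a d_a\big(\tfrac12+(x_a-1)^+\big)\ge\tfrac12\sum_a d_ax_a.\qquad∎$$

Splitting the acceptable pairs first, as in [4, 8], does not avoid this bound, because every original agent keeps its capacity and list length.

## 4 An Optimal Reduction

We design our gadgets as circuits in which the value on a wire represents unused capacity. We first show how to turn such circuits into SR instances.

### 4.1 From Circuits to Preference Lists

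**Definition 4.1 (Circuit).** A *circuit* consists of gates and wires. Each wire is an output of exactly one gate and feeds at most one input, which belongs to a different gate. Directed cycles are allowed. A *state* gives each wire $x$ a value $\sigma(x)\in\{0,\frac12,1\}$, subject to the rules for the three kinds of gate.

- A *0-source* or *1-source* has no input, and one output with the stated value.
- A *comparator* has two inputs. If their sum is $s$, its *high* output is $\min\{1,s\}$ and its *low* output is $(s-1)^+$.
- A *tap* has one input and one output, and the output is at most the input. The difference is its *load*. The tap is *exhausted* if its output is 0.

Comparators preserve the total value, and agree with Boolean comparators on 0/1 inputs. We number the taps, so that their loads form a vector.

**Definition 4.2 (Simulation).** A circuit with $d$ taps *simulates capacity $c$* if

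- **(S1)** in every state, the load vector is feasible and every exhausted tap is covered; and
- **(S2)** every feasible vector $w$ is the load vector of a state in which every covered tap is exhausted, and this state can be chosen integral if $w$ is integral.

To realise a circuit, we create one *wire agent* for each wire, together with the *gate agents* in Table 1. A gate agent that lists an output wire is the *tail* of that wire. A wire agent ranks its tail first, if it has one. It then ranks the agents that list it as an input, with $g$ before $h$. All lists have length at most 3.

*Table 1. Preference lists of the gate agents. The symbol $*$ stands for one partner outside the circuit.*

| Gate | Inputs | Outputs | Preference lists |
|---|---|---|---|
| 0-source | none | $y$ | no agent |
| 1-source | none | $y$ | $g:\ y$ |
| comparator | $x,x'$ | $y$ (high), $z$ (low) | $g:\ x\ \ x'\ \ z$ and $h:\ x'\ \ y$ |
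| tap | $x$ | $y$ | $g:\ x\ \ {*}\ \ y$ |

Given an SF instance $I$, choose for each agent $a$ a circuit with $d_a$ taps that simulates capacity $c_a$. Its $j$th tap belongs to the $j$th pair in the list of $a$. For each acceptable pair of $I$, the agents of its two taps list each other in position $*$. We call this new pair a *link*, and denote the resulting SR instance by $J$.

**Lemma 4.3.** *The instance $J$ is a gadget reduction of $I$, and restriction to the links has the following properties.*

1. *It maps the stable half-matchings of $J$ onto those of $I$, and the stable matchings of $J$ onto those of $I$.*
2. *It induces a bijection between the odd cycles of $J$ and those of $I$.*
3. *If all circuits are acyclic, both maps in part 1 are bijections.*

*Proof.* Given weights $w$ on $J$, let $\sigma(x)$ be the weight between $x$ and its tail, or 0 if there is no tail. We apply Observation 2.5 along the list of each gate agent. At a 1-source it gives $\sigma(y)=1$. At a comparator, with $s=\sigma(x)+\sigma(x')$, it gives in turn
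$$w(g,x)=1-\sigma(x),\qquad w(g,x')=\min\{\sigma(x),1-\sigma(x')\},\qquad \sigma(z)=(s-1)^+,$$
$$w(h,x')=(1-s)^+,\qquad \sigma(y)=\min\{1,s\}.$$
At a tap with link $e$, where $\tilde x$ is the input of the tap at the other end of $e$, it gives
$$w(g,x)=1-\sigma(x),\qquad w(e)=\min\{\sigma(x),\sigma(\tilde x)\},\qquad \sigma(y)=\sigma(x)-w(e).$$

These equations account for every pair of $J$, and they determine $w$ from $\sigma$. Hence the stable half-matchings of $J$ correspond bijectively to the choices of one state for each circuit such that

> (L) the two taps of every link have the same load, and at least one of them is exhausted.

The common load is the weight of the link. The half-matching is integral exactly when the states are.

By (S1) and (L), the loads form a stable half-matching of $I$. Conversely, given a stable half-matching of $I$, applying (S2) at every agent gives states satisfying (L), which are integral if the half-matching is. This proves part 1. In an acyclic circuit, the loads determine the state, which proves part 3.

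For part 2, note that every pair other than a link joins a gate agent to a wire agent. A cycle without links is therefore even. By Theorem 2.3 applied to $I$, each circuit meets either zero or two links of weight $\frac12$. A cycle of half-weight pairs that enters a circuit through one of these must leave through the other. In between, it uses an even number of pairs, since both links end at gate agents. Thus the half-weight cycles of $J$ that contain links correspond bijectively to those of $I$, with the same parity.

Finally, we check that each realised circuit is a gadget when a port $p_j$ is placed in position $*$ of tap $j$. The same equations show that tap $j$ is exhausted if $p_j$ is present, and has load 0 otherwise. By (S1), a present port has load $w_j=\min\{1,c-\sum_{i<j}w_i\}$. This is the behaviour required by Definition 2.6. Substituting these gadgets for the agents of $I$ gives $J$. ∎

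### 4.2 Sorting Half-Integral Values

Our comparators send $(\frac12,\frac12)$ to $(1,0)$, so the usual 0–1 principle does not apply to them. The following lemma takes its place. A vector is *packed* if every entry below 1 is followed only by zeros. A packed vector of a given length is determined by its sum.

**Lemma 4.4.** *Consider an acyclic arrangement of comparators and sources, with inputs in $\{0,\frac12,1\}$. Any rounding of the outputs of value $\frac12$ to 0 or 1 is produced by some rounding of the inputs of value $\frac12$. In particular, a sorting network outputs the packed vector with the same sum as its input.*

*Proof.* Consider one comparator. If its inputs are integral, there is nothing to round. If they are $(\frac12,\frac12)$, rounding them to $(1,0)$ preserves the outputs. Otherwise, exactly one input and one output equal $\frac12$, and rounding that input rounds that output in the same direction. The first claim follows by treating the comparators in reverse topological order. No conflict arises, because each wire feeds at most one gate.

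If the output of a sorting network were not packed, it could be rounded to have a 0 before a 1. By the first claim, some 0/1 input would then not be sorted. ∎

### 4.3 Blocks and Feedback

We divide a preference list into pieces and pass the remaining capacity from each piece to the next.

**Definition 4.5 (Block).** A *$(\mu,k)$-block* is a part of a circuit with $k$ taps, $\mu$ *entry* wires whose values are supplied from outside, and $\mu$ *exit* wires. Let $\gamma$ be the sum of the entry values, and interpret "feasible" and "covered" with capacity $\gamma$. We require (S1) and (S2) for all entry values, with integrality required only when the entry values are also integral. We further require that, in every state, the exits sum to $\gamma$ minus the total load.

**Lemma 4.6.** *Let $1\le c<d$ and $\mu=\min\{c,d-c\}$. Suppose that for each $1\le k\le\mu$ there is a $(\mu,k)$-block with at most $T$ comparators. Then capacity $c$ is simulated by a circuit with $d$ taps, $c$ sources outside the blocks, and $O\big(\frac d\mu(T+S(2\mu))\big)$ comparators. It is acyclic if the blocks are.*

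*Proof.* First suppose that $\mu=c$. Divide the taps into $\lceil d/c\rceil$ consecutive groups of size at most $c$, and use one block for each group. Feed the first block from $c$ 1-sources, and every later block from the exits of its predecessor. Each block receives $c$ minus the total load of all earlier taps. Hence (S1) and (S2) follow block by block.

Now suppose that $\mu=d-c<c$. Feed each of the first $c$ taps from its own 1-source. Such a tap is exhausted exactly when its load is 1, which is also exactly when it is covered. If $W$ is the total load of these taps, their outputs sum to $c-W$.

Take $\mu$ of these outputs. Repeatedly add up to $\mu$ more, sort, and keep the first $\mu$ wires, until all $c$ outputs have been used. By Lemma 4.4, the wires kept at the end sum to $\gamma=\min\{\mu,c-W\}$. Feed them into a $(\mu,\mu)$-block containing the last $\mu$ taps.

The total load of this block is at most $\mu$, so it is at most $\gamma$ exactly when it is at most $c-W$. If $j>c$ and $w_j<1$, then $w_{c+1}+\dots+w_j<\mu$, so this sum equals $\gamma$ exactly when it equals $c-W$. Thus feasibility and covering in the block agree with feasibility and covering in the whole circuit. ∎

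The next lemma is the key step. We sort only once, and return whatever the taps leave unused to the inputs of the *same* sorting network.

**Lemma 4.7.** *For all $\mu,k\ge1$, there is a $(\mu,k)$-block with no sources and at most $S(\mu+k)$ comparators.*

*Proof.* Take a sorting network on $\mu+k$ wires. Its inputs are the $\mu$ entries and the outputs of the $k$ taps. For $j\le k$, its $j$th output is the input of tap $j$. Its last $\mu$ outputs are the exits.

Consider a state with tap inputs $\sigma_j$ and loads $w_j$. The inputs of the network sum to $\gamma+\sum_j(\sigma_j-w_j)$, and so do its outputs. The exits therefore sum to $\gamma-\sum_jw_j$. In particular, $w$ is feasible.

Suppose that tap $j$ is exhausted and $w_j<1$. Then $\sigma_j<1$, so all later outputs of the network are 0 by Lemma 4.4. All later loads and all exits are thus 0, which gives $w_1+\dots+w_j=\gamma$. This proves (S1).

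For (S2), fix the entry values and a feasible vector $w$. Let $t\in\{0,\dots,k\}$ be least with $w_1+\dots+w_t=\gamma$, and let $t=\infty$ if there is no such index. Set
$$\sigma_j=\begin{cases}1&\text{if }j<t,\\ w_j&\text{if }j\ge t.\end{cases}$$
Give tap $j$ the output $\sigma_j-w_j$, and give the exits the packed vector with sum $\gamma-\sum_jw_j$.

The vector $(\sigma_1,\dots,\sigma_k)$ followed by the exit values is packed. Indeed, either all $\sigma_j$ equal 1, or $t$ is finite and everything after position $t$ is 0. This vector has the same sum as the inputs of the network. By Lemma 4.4, evaluating the network reproduces it, so we obtain a state.

A covered tap has $w_j=1$ or $j\ge t$, and in both cases it is exhausted. The state is integral if $w$ and the entry values are. ∎

**Example 4.8.** Table 2 shows two states of a $(2,4)$-block whose entries are both 1. Both have loads $(1,0,1,0)$, so the loads need not determine the state. In the second state, tap 4 receives a unit although the capacity is used up. That unit is there only because the tap returns it to the network. There is no state with loads $(1,0,1,1)$.

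*Table 2. Two states with the same loads.*

| Tap inputs | Tap outputs | Exits | Sum in the network |
|---|---|---|---|
| $(1,1,1,0)$ | $(0,1,0,0)$ | $(0,0)$ | 3 |
| $(1,1,1,1)$ | $(0,1,0,1)$ | $(0,0)$ | 4 |

### 4.4 Size of the Reduction and Computing a GSP

We can now match the lower bounds of Section 3.

**Theorem 4.9.** *For $1\le c<d$,*
$$G(d,c)=\Theta\big(d\log(1+\min\{c,d-c\})\big).$$
*For every SF instance $I$, the minimum size of a gadget reduction is*
$$\Theta\Big(\sum_a d_a\log(2+\mu_a)\Big).$$
*A reduction of this size can be constructed deterministically in time of the same order. It has lists of length at most 3 and satisfies parts 1 and 2 of Lemma 4.3.*

*Proof.* For $c<d$ and $\mu=\min\{c,d-c\}$, Lemmas 4.6 and 4.7 give a simulating circuit with $O(d\log(1+\mu))$ gates. For $c=d$, feed each tap from its own 1-source. Each gate contributes at most five acceptable pairs. Lemma 4.3 and Theorem 2.8 now give the upper bounds and the stated properties.

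The lower bounds follow from Theorem 3.4 and Corollary 3.6, using $\log(2+\mu_a)\le1+\log(1+\mu_a)$. ∎

If $I$ is bipartite, then so is our instance $J$: place the gate agents of $a$ on the side of $a$, and its wire agents on the other side. The construction therefore also replaces cloning in the Hospitals/Residents problem.

**Corollary 4.10.** *A GSP of an SF instance with $n$ agents can be computed deterministically in $O(\sum_a d_a\log(2+\mu_a))$ time, which is $O(n^2\log n)$.*

*Proof.* Construct $J$, run Tan's algorithm, and read off the weights of the links. This gives a stable half-matching of $I$. The corresponding GSP [13, Theorem 4.1] is obtained by one pass through the preference lists and the half-weight cycles. ∎

The near-feasible stable matching of [13, Section 5.2] takes $O(n^2)$ time once a GSP is known. It can therefore also be found in $O(n^2\log n)$ time.

## 5 A Bijective Reduction

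For counting or enumeration, each solution of $I$ should arise from exactly one solution of $J$. By Lemmas 4.3 and 4.6, it suffices to find small *acyclic* blocks. We obtain them by building a priority queue from comparators.

### 5.1 Queue Networks

**Definition 5.1 (Queue Network).** Fix a number of *initial* wires and a sequence of *push* and *pop* operations. A *queue network* maintains a pool of wires, starting with the initial ones. A push adds a new input wire, and a pop removes a specified wire. Before each operation, the network may add 0-sources to the pool and apply comparators within it. For all 0/1 inputs whose initial values are non-increasing, every popped wire must carry the largest value in the pool at that moment.

Let $Q(k)$ be the least number of comparators that suffices for every sequence of at most $k$ operations with at most $k$ initial wires. It is finite, since we can sort the pool before each pop.

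A comparator fed by a 0-source can be bypassed, and unused 0-sources can be dropped. We may thus assume that a 0-source is added only to be popped immediately. The final pool then has at most $2k$ wires.

**Lemma 5.2.** *For all positive integers $B$ and $K$,*
$$Q(B^2K)\le B\,Q(BK)+K\,Q(5B^2)+2B\,S(3BK).$$

*Proof.* Put $b=BK$, and divide the operations into at most $B$ phases of at most $b$ operations each. Between phases, the pool is stored in $K$ smaller queue networks, called *columns*. To *deal* a sequence of wires is to hand them to columns $1,\dots,K,1,\dots,K,\dots$ in turn.

Begin by dealing the initial wires. Each column receives at most $B^2$ of them, in non-increasing order, as its own initial wires. In each phase, proceed as follows.

1. Pop $2B$ wires from every column, and sort these $2b$ wires.
2. Use the first $b$ outputs as the initial wires of a *local* queue network, which performs the operations of the phase. Set the other $b$ outputs aside.
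3. Combine the final local pool with the wires set aside, and pad with 0-sources to obtain $3b$ wires. Sort them and deal them, using $3B$ pushes in each column.

Each column performs at most $5B^2$ operations, so the number of comparators is as claimed.

For correctness, consider the largest difference between the numbers of ones in two columns. It is at most 1 initially. Step 1 replaces each count $r$ by $(r-2B)^+$, which cannot increase the difference. Step 3 increases it by at most 1. It is therefore at most $B$ at the start of every phase.

If step 1 extracts at least $b$ ones, the local network starts with $b$ ones. It performs at most $b$ pops, so each returns 1, which is correct.

Suppose instead that step 1 extracts fewer than $b$ ones. Then no column held more than $2B$ ones, since otherwise every column held more than $B$, and at least $BK=b$ ones would have been extracted. Thus all ones have been extracted, and all of them enter the local network. Every wire outside the local pool carries 0 throughout step 2, so the pops are again correct. ∎

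**Lemma 5.3.** *For $k\ge4$, we have $Q(k)\le k\log k\cdot2^{O(\sqrt{\log\log k})}$.*

*Proof.* Let $q(L)$ be the maximum of $Q(2^l)/2^l$ over the integers $0\le l\le L$. For integers $\beta\ge1$ and $l\ge2\beta$, apply Lemma 5.2 with $B=2^\beta$ and $K=2^{l-2\beta}$. Since $5B^2\le2^{2\beta+3}$ and $2\beta+3\le5\beta$, there is an absolute constant $C$ such that
$$\frac{Q(2^l)}{2^l}\le\frac{Q(2^{l-\beta})}{2^{l-\beta}}+8q(5\beta)+Cl.$$
Starting from any $l\le L$, the exponent falls below $2\beta$ after at most $L/\beta$ applications. Hence, for $\beta\le L$,
$$q(L)\le\frac L\beta\big(9q(5\beta)+CL\big).\tag{2}$$

Fix an integer $R\ge2$, and put $L_i=5R^i$ and $g_i=q(L_i)/L_i$. Taking $L=L_i$ and $\beta=R^{i-1}$ in (2) gives
$$g_i\le45g_{i-1}+5CR.$$
As $g_0$ is an absolute constant, $g_i=O(45^iR)$.

Given $L\ge2$, choose $i=\lceil\sqrt{\log L}\,\rceil$ and $R=2^i$. Then $L\le L_i\le L\cdot2^{O(\sqrt{\log L})}$, so
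$$q(L)\le L_ig_i\le L\cdot2^{O(\sqrt{\log L})}.$$
The result follows with $L=\lceil\log k\rceil$. ∎

### 5.2 Acyclic Blocks

**Theorem 5.4.** *Every SF instance $I$ with $n\ge4$ agents has a gadget reduction $J$, with lists of length at most 3 and*
$$|J|\le2^{O(\sqrt{\log\log n})}\sum_a d_a\log(2+\mu_a),$$
*such that restriction to the links is a bijection on stable half-matchings and on stable matchings. In particular, $|J|\le n^2(\log n)^{1+o(1)}$.*

*Proof.* We construct an acyclic $(\mu,k)$-block for each $1\le k\le\mu$. Sort the entries, and use the results as the initial wires of a queue network that alternates between pop and push, $k$ times each. The $j$th popped wire is the input of tap $j$, and the output of that tap is the $j$th pushed wire.

When all inputs of the queue network are 1, every pop returns 1, so no popped wire comes from a 0-source. The block therefore has no sources, and the final pool has exactly $\mu$ wires. These are the exits.

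Consider a state with loads $w$ and entry sum $\gamma$. Just before the $j$th pop, the pool sums to
$$\gamma_j=\gamma-\sum_{i<j}w_i.$$
We claim that the popped wire has value $\min\{1,\gamma_j\}$. If not, its value is below 1 while another wire in the pool is positive. Apply Lemma 4.4 to the part of the queue network built so far, treating earlier pushes as inputs and earlier pops as outputs. We obtain a 0/1 input for which the popped wire carries 0 and the other wire carries 1. Its initial values are non-increasing, because they are a rounding of a packed vector. This contradicts Definition 5.1.

Evaluating the block in order, we see that a state with loads $w$ exists exactly when $w$ is feasible for $\gamma$. In that state, tap $j$ is exhausted exactly when $w_j=\min\{1,\gamma_j\}$, that is, exactly when it is covered. Integral entries and loads give an integral state, and the exits sum to $\gamma-\sum_jw_j$.

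We thus have an acyclic block with at most $S(\mu)+Q(2\mu)$ comparators. Since $2\mu_a\le n$, the theorem follows from Lemmas 4.3, 4.6 and 5.3. Agents with $c_a=d_a$ are treated as in Theorem 4.9. ∎

## 6 Conclusion

Replacing an agent of capacity $c$ and list length $d>c$ by unit-capacity agents costs a factor $\Theta(\log(1+\min\{c,d-c\}))$ in size, where cloning costs a factor $c$. The worst-case size of an optimal gadget reduction from SF to SR is therefore $\Theta(n^2\log n)$. This improves the deterministic bound of Glitzner and Manlove for computing a GSP. It also shows that their suggested $O(n^2)$ bound cannot be reached by writing out such a reduction.

Two questions remain. First, Theorem 5.4 leaves a gap of $2^{O(\sqrt{\log\log n})}$ for bijective reductions, which a bound $Q(k)=O(k\log k)$ would close. Second, the constants in Theorem 2.8 are very large. Using Batcher's networks [3] in Section 4 gives gadgets of size $O(d\log^2(1+c))$ with moderate constants, and it would be useful to attain the optimal order with similar constants. Some form of sorting is unavoidable here. If the last $c$ ports of a $(2c,c)$-gadget are present, then $p_{2c+1-j}$ is rejected exactly when at least $j$ of the first $c$ ports are present, for $1\le j\le c$. However, gadgets may use feedback, and this might allow simpler constructions than acyclic networks do.
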